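# Acceleration of Lookahead Is Stabilization in Reverse: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient methods in smooth games can circle an equilibrium instead of approaching it. Ha and Kim (2022) proved that Lookahead, with suitable hyperparameters, locally stabilizes an unstable dynamics and accelerates a stable one, provided that the critical eigenvalues are non-real. Their proof develops the two guarantees separately, through a geometric case analysis. We show that only one of them needs to be proved. Inverting the critical eigenvalues and replacing the rate $\alpha$ by $1-\alpha$ turns acceleration into stabilization, with the same admissible periods. Stabilization in turn follows from an angle comparison and a quadratic identity. The resulting proof is short and self-contained, and it gives the full range of periods and the exact thresholds on $\alpha$.

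## 1 INTRODUCTION

When several players follow their own gradients, their joint strategy tends to rotate around a stationary point. Lookahead (Zhang et al., 2019) counters this rotation by running a base method for $k$ steps and averaging the result with the starting point. Chavdarova et al. (2021) brought the method to games and found large gains in GAN training.

Ha and Kim (2022), henceforth HK, explained these gains for an arbitrary base dynamics. Their main result, Theorems 4–5, specifies a window of periods $k\in(\beta_1,\beta_2)$. Within it, a small rate $\alpha$ stabilizes an unstable stationary point, and a large rate accelerates convergence to a stable one.

The two statements mirror each other, but each step of their proof is carried out once for each of them. In this work, we identify the symmetry and use it to remove one of the two arguments. We make the following contributions:

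- We deduce acceleration from stabilization by a time reversal, which amounts to the identity $1-\alpha+\alpha\lambda^k=\lambda^k\big(\alpha+(1-\alpha)\lambda^{-k}\big)$.
- We give a complete proof of both theorems, including the thresholds on $\alpha$ and the existence of a feasible period. It invokes no result of HK and needs only calculus and linear algebra. Table 1 compares the two proofs.

Appendix A lists the notation, Appendix B recalls the standard link between spectral radius and local convergence, and Appendix C contains the proofs.

Table 1: **The two proofs, step by step.**

| Step | Ha and Kim (2022) | This work |
|---|---|---|
| Rotation by $k$ | One argument for $\rho_0>1$, another for $\rho_0<1$ | One inequality, used once |
| Stabilizing rates | Chord geometry in the unit circle | A quadratic identity |
| Accelerating rates | Secant geometry in a second circle | Corollary of stabilization |
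| Non-vacuous thresholds | Two further arguments | Part of the steps above |
| Feasible period | Shafer-type arctangent bounds and two auxiliary functions | One limit |

## 2 PRELIMINARIES

### 2.1 Smooth Game Optimization

In a smooth game, player $i$ controls a block $\mathbf x_i$ of $\mathbf x\in\mathbb R^n$ and has a smooth cost $f_i(\mathbf x)$. Let $v(\mathbf x)$ stack the gradients $\nabla_{\mathbf x_i}f_i(\mathbf x)$. A *dynamics* is an update map $F:\mathbb R^n\to\mathbb R^n$, and a *stationary point* of $F$ is a fixed point $\mathbf x^*$. We assume only that $F$ is differentiable at $\mathbf x^*$.

**Gradient Descent (GD)** with learning rate $\eta>0$ is $F(\mathbf x)=\mathbf x-\eta v(\mathbf x)$.

**Proximal Point (PP)** is the implicit update $F(\mathbf x)=\mathbf x-\eta v(F(\mathbf x))$.

**Lookahead (LA)** over a base dynamics $F$, with period $k\in\mathbb N$ and rate $\alpha\in(0,1)$, is
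$$G(\mathbf x)=(1-\alpha)\mathbf x+\alpha F^k(\mathbf x).$$

Let $\mathbf X=\nabla F(\mathbf x^*)$ have spectrum $\lambda(\mathbf X)$ and spectral radius $\rho_0$. By the chain rule, $\nabla G(\mathbf x^*)=(1-\alpha)\mathbf I+\alpha\mathbf X^k$, whose spectral radius is
$$\rho_k(\alpha)=\max_{\lambda\in\lambda(\mathbf X)}|1-\alpha+\alpha\lambda^k|. \tag{1}$$

As in HK, the spectral radius measures the local convergence rate (see Lemma B.1). For $\rho_0\ge1$, *stabilization* means $\rho_k(\alpha)<1$. For $\rho_0<1$, *acceleration* means $\rho_k(\alpha)<\rho_0^k$, because one step of $G$ costs $k$ steps of $F$.

### 2.2 Related Work

Averaging a linear iteration with the identity is a classical device. Yeyios (1981) studied the weights that make such an iteration converge, and Belgioioso et al. (2018) related its convergence to strict pseudocontractivity. The quadratic computation behind our Equation 4 is standard. It appears in games, for example, in Letcher et al. (2019, Corollary D.3).

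For Lookahead, Chavdarova et al. (2021) proved local convergence when the base method already converges. Pethick et al. (2023) obtained global guarantees in cohypomonotone problems by treating it as a Krasnosel'skiĭ–Mann iteration. Sanyal and Chavdarova (2025) and Sanyal et al. (2026) studied its hyperparameters over gradient descent, in bilinear, quadratic and monotone problems. These works address other statements, and the only earlier proof of HK's two theorems that we know is the original one.

The window, the thresholds and the conditioning bound $3$ below are due to HK. So are the angle comparison in Lemma 1(a) and the bounds on $\beta_1,\beta_2$ that start the proof of Lemma 1(b). Exchanging $\alpha$ and $1-\alpha$ under time reversal is familiar from adjoint methods in numerical integration, where it exchanges the explicit and implicit Euler schemes (Hairer et al., 2006, Section II.3). Our contribution is to use this exchange to reduce one Lookahead theorem to the other, and to shorten the steps that remain.

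## 3 THE TIME REVERSAL

Suppose for a moment that $F$ is invertible, and let $\mathbf y=F^k(\mathbf x)$. The point $(1-\alpha)\mathbf x+\alpha\mathbf y$ can be read in two ways. It is a Lookahead step for $F$ from $\mathbf x$ with rate $\alpha$, and it is a Lookahead step for $F^{-1}$ from $\mathbf y$ with rate $1-\alpha$. If it lies closer to $\mathbf x^*$ than $\mathbf y$ does, the first reading calls this acceleration and the second calls it stabilization. For a single eigenvalue $\lambda\ne0$, the observation becomes
$$|1-\alpha+\alpha\lambda^k|=|\lambda|^k\,\big|\alpha+(1-\alpha)\lambda^{-k}\big|. \tag{2}$$

**Example 1 (Reversal).** In the game $\min_{x_1}\max_{x_2}x_1x_2$, GD has eigenvalues $1\pm i\eta$ and PP has their reciprocals. For $k=2$,
$$|1-\alpha+\alpha(1\pm i\eta)^2|^2=1-\alpha\eta^2\big(2-\alpha(4+\eta^2)\big).$$
Thus Lookahead stabilizes GD exactly when $\alpha<2/(4+\eta^2)$. By Equation 2, it accelerates PP exactly when $1-\alpha<2/(4+\eta^2)$.

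To treat a general dynamics, we write HK's two windows as one. Let $S$ be a nonempty set of non-real eigenvalues of $\mathbf X$, so that $\rho_0>0$. Let $\theta_{\min},\theta_{\max}\in(0,\pi)$ be the least and greatest values of $|\operatorname{Arg}\lambda|$ on $S$, and put $q=\min\{\rho_0,\rho_0^{-1}\}$. The *window* of $S$ is the interval $(\beta_1,\beta_2)$, possibly empty, where $\beta_1,\beta_2>0$ solve
$$\beta_1\theta_{\min}=\arccos q^{\beta_1},\qquad \beta_2\theta_{\max}=2\pi-\arccos q^{\beta_2}. \tag{3}$$
When $\rho_0=1$, we take $\beta_1=0$, the only solution of the first equation. Replacing $\rho_0$ and the elements of $S$ by their reciprocals changes none of $q,\theta_{\min},\theta_{\max}$. Hence the window is invariant under the reversal.

**Lemma 1 (The window).**

- *(a) Equation 3 determines $\beta_1$ and $\beta_2$ uniquely. If $k\in(\beta_1,\beta_2)$, then $\cos(k\operatorname{Arg}\lambda)<q^k$ for every $\lambda\in S$.*
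- *(b) Let $\mathbf X=\mathbf I-\eta\mathbf J$ for a fixed real matrix $\mathbf J$. For all small enough $\eta>0$, the window of $S$ contains a positive integer whenever $\max_{\lambda,\lambda'\in S}|\Im\lambda/\Im\lambda'|<3$.*

The theorems use only part (a). Part (b) is HK's guarantee that the hypothesis on $k$ can be met.

To state the thresholds on $\alpha$, write $1-\lambda^k=d_\lambda e^{i\phi_\lambda}$ with $d_\lambda\ge0$. Then
$$|1-\alpha+\alpha\lambda^k|^2=1-\alpha d_\lambda(2\cos\phi_\lambda-\alpha d_\lambda)=(\alpha d_\lambda-\cos\phi_\lambda)^2+\sin^2\phi_\lambda. \tag{4}$$

**Theorem 2 (Local stabilization; HK, Theorem 4).** *Let $\mathbf x^*$ be a stationary point of $F$ with $\rho_0\ge1$. Suppose that $S=\{\lambda\in\lambda(\mathbf X):|\lambda|\ge1\}$ has no real element, and let $k\in\mathbb N$ lie in its window. Then*
$$c_1:=\min_{\lambda\in S}\frac{2\cos\phi_\lambda}{d_\lambda}>0,$$
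*and a rate $\alpha\in(0,1)$ gives $\rho_k(\alpha)<1$ if and only if $\alpha<c_1$. For these rates, $\mathbf x^*$ is locally asymptotically stable under Lookahead.*

Applying this theorem to the reciprocals of the dominant eigenvalues gives the second guarantee. Only those eigenvalues are inverted, so neither $F$ nor $\mathbf X$ has to be invertible.

**Theorem 3 (Local acceleration; HK, Theorem 5).** *Let $\mathbf x^*$ be a stationary point of $F$ with $\rho_0<1$. Suppose that $S=\{\lambda\in\lambda(\mathbf X):|\lambda|=\rho_0\}$ has no real element, and let $k\in\mathbb N$ lie in its window. Then the square roots below are real,*
$$c_2:=\max_{\lambda\in\lambda(\mathbf X)}\frac{\cos\phi_\lambda-\sqrt{\rho_0^{2k}-\sin^2\phi_\lambda}}{d_\lambda}<1,$$
*and a rate $\alpha\in(0,1)$ gives $\rho_k(\alpha)<\rho_0^k$ if and only if $\alpha>c_2$. For these rates, Lookahead converges locally to $\mathbf x^*$ at a strictly better rate per base step than $F$.*

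The reversal also explains why the two effects occur at opposite ends of the range of $\alpha$. A large rate for the base dynamics is a small rate for the reversed one.

## 4 THE ACCELERATION THRESHOLD

The maximum defining $c_2$ runs over the whole spectrum, as it does in the appendix version of HK's Proposition 1. Their appendix restatement of Theorem 5 prints a maximum over $S$ instead. The next example shows that the whole spectrum is needed. Their main-text statement, which asks for a large enough $\alpha$, is unaffected.

**Example 2 (A non-dominant eigenvalue sets the threshold).** Consider the three-player game
$$f_1=\tfrac12(x_1^2+x_1x_2),\qquad f_2=\tfrac12(x_2^2-x_1x_2),\qquad f_3=\tfrac12x_3^2.$$
GD with $\eta=1$ is $F(\mathbf x)=(-x_2/2,\;x_1/2,\;0)$, with eigenvalues $\pm i/2$ and $0$. Here $S=\{\pm i/2\}$, and Equation 3 gives $\beta_1<1$ and $\beta_2>3$, so $k=2$ is admissible. The maximum over $S$ is $3/5$, whereas $c_2=3/4$. At the intermediate rate $\alpha=2/3$, Lookahead moves the eigenvalue $0$ to $1/3>\rho_0^2$, so it is slower than GD.

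## 5 CONCLUSION

We gave a short proof of the local guarantees of Ha and Kim (2022) for Lookahead. The window places the $k$-th powers of the unstable eigenvalues in the half-plane $\Re z<1$, and a quadratic identity then gives stabilization. Acceleration is the same statement for the reversed dynamics. Since the two readings of a Lookahead step remain valid for nonlinear invertible maps, it would be interesting to know whether global guarantees can be transferred in the same way.

# Supplementary Material

## A NOTATION

| Symbol | Definition |
|---|---|
| $\mathbf X$, $\lambda(\mathbf X)$, $\rho_0$ | The Jacobian of $F$ at $\mathbf x^*$, its spectrum and its spectral radius |
| $\rho_k(\alpha)$ | The spectral radius of $(1-\alpha)\mathbf I+\alpha\mathbf X^k$ |
| $\theta_{\min},\theta_{\max}$ | The extreme absolute principal arguments on $S$ |
| $q$ | $\min\{\rho_0,\rho_0^{-1}\}$ |
| $(\beta_1,\beta_2)$ | The window of $S$, from Equation 3 |
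| $d_\lambda,\phi_\lambda$ | The modulus and argument of $1-\lambda^k$ |

## B USEFUL FACTS

Like HK, we pass from spectral radii to convergence through the following standard fact.

**Lemma B.1 (Ostrowski; see Ortega and Rheinboldt, 1970, Section 10.1).** *Let $G$ be differentiable at a fixed point $\mathbf x^*$, with Jacobian $\mathbf M$, and let $\rho(\mathbf M)<s<1$. Then, in a suitable norm, $\|G(\mathbf x)-\mathbf x^*\|\le s\|\mathbf x-\mathbf x^*\|$ on a ball around $\mathbf x^*$. In particular, $\mathbf x^*$ is locally asymptotically stable, with error $O(s^t)$ after $t$ steps.*

*Proof.* Fix $r\in(\rho(\mathbf M),s)$. The norm $\|\mathbf u\|=\sum_{j\ge0}r^{-j}\|\mathbf M^j\mathbf u\|_2$ satisfies $\|\mathbf M\mathbf u\|\le r\|\mathbf u\|$. The claim follows from $G(\mathbf x^*+\mathbf u)-\mathbf x^*=\mathbf M\mathbf u+o(\|\mathbf u\|)$. □

## C OMITTED PROOFS

### C.1 The Window

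*Proof of Lemma 1.* Put $A(t)=\arccos q^t\in[0,\pi/2)$ for $t\ge0$.

**(a)** Suppose that $q<1$. Then $A(0)=0$, and
$$A'(t)=\frac{\log(1/q)}{\sqrt{q^{-2t}-1}}$$
decreases strictly from $\infty$ to $0$. Thus $A$ is increasing and strictly concave, and both $A(t)/t$ and $(2\pi-A(t))/t$ decrease strictly and continuously from $\infty$ to $0$. They therefore take the values $\theta_{\min}$ and $\theta_{\max}$, respectively, at unique points $\beta_1$ and $\beta_2$. For $\beta_1<k<\beta_2$, the same monotonicity gives
$$A(k)<k\theta_{\min}\le k|\operatorname{Arg}\lambda|\le k\theta_{\max}<2\pi-A(k).$$
If $q=1$, this chain is immediate, since $A\equiv0$ and the window is $(0,2\pi/\theta_{\max})$. The chain implies $\cos(k\operatorname{Arg}\lambda)<\cos A(k)=q^k$.

**(b)** Write $S=\{1-\eta\mu:\mu\in T\}$ with $T\subseteq\lambda(\mathbf J)$. There are finitely many choices of $T$, so it suffices to treat a fixed one. Let $b_{\min},b_{\max}>0$ be the extreme values of $|\Im\mu|$ on $T$; the hypothesis says $b_{\max}<3b_{\min}$. As $\eta\downarrow0$, we have $|\operatorname{Arg}(1-\eta\mu)|/\eta\to|\Im\mu|$. Since $A<\pi/2$, Equation 3 gives
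$$\eta(\beta_2-\beta_1)>\frac{3\pi\eta}{2\theta_{\max}}-\frac{\pi\eta}{2\theta_{\min}}\;\longrightarrow\;\frac\pi2\Big(\frac3{b_{\max}}-\frac1{b_{\min}}\Big)>0.$$
Hence $\beta_2-\beta_1>1$ for all small $\eta$, and the window contains a positive integer. □

### C.2 Stabilization

*Proof of Theorem 2.* An eigenvalue $\lambda\notin S$ has $|\lambda|<1$, so $|1-\alpha+\alpha\lambda^k|<1$ for every $\alpha\in(0,1)$ by the triangle inequality. For $\lambda\in S$, Lemma 1(a) with $q=\rho_0^{-1}$ gives
$$d_\lambda\cos\phi_\lambda=1-|\lambda|^k\cos(k\operatorname{Arg}\lambda)>1-(|\lambda|/\rho_0)^k\ge0.$$
Hence $d_\lambda>0$ and $c_1>0$. By Equation 4, $|1-\alpha+\alpha\lambda^k|<1$ holds exactly when $\alpha<2\cos\phi_\lambda/d_\lambda$. Therefore $\rho_k(\alpha)<1$ exactly when $\alpha<c_1$, and Lemma B.1 gives local asymptotic stability. □

### C.3 Acceleration

*Proof of Theorem 3.* By Equation 1, we must find the rates for which every eigenvalue satisfies
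$$|1-\alpha+\alpha\lambda^k|<\rho_0^k. \tag{5}$$

**Large rates.** Since $S$ is closed under conjugation, $\{\lambda^{-1}:\lambda\in S\}$ is the spectrum of a real matrix $\mathbf Y$. All its eigenvalues are non-real and have modulus $\rho_0^{-1}>1$, and their window equals that of $S$. Theorem 2, applied to the dynamics $\mathbf y\mapsto\mathbf Y\mathbf y$ with rate $1-\alpha$, gives
$$|\alpha+(1-\alpha)\lambda^{-k}|<1\qquad(\lambda\in S)$$
for all $\alpha<1$ close to $1$. Multiplying by $|\lambda|^k=\rho_0^k$ gives Equation 5 for $\lambda\in S$. Every other eigenvalue satisfies Equation 5 at $\alpha=1$, and hence near $1$ by continuity. So Equation 5 holds for the whole spectrum on some interval $1-\varepsilon<\alpha<1$.

**The threshold.** Fix $\lambda\in\lambda(\mathbf X)$, and note that $d_\lambda>0$ because $|\lambda|<1$. By Equation 4, Equation 5 reads
$$(\alpha d_\lambda-\cos\phi_\lambda)^2<\rho_0^{2k}-\sin^2\phi_\lambda.$$
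This holds on $(1-\varepsilon,1)$. So the right-hand side is positive, and the solutions form an open interval containing $(1-\varepsilon,1)$. Its left endpoint is the term for $\lambda$ in the definition of $c_2$, and its right endpoint is at least $1$. Intersecting these intervals shows that $c_2<1$, and that a rate $\alpha\in(0,1)$ gives $\rho_k(\alpha)<\rho_0^k$ exactly when $\alpha>c_2$. Lemma B.1, with any $s\in(\rho_k(\alpha),\rho_0^k)$, gives local convergence at the improved rate. □
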